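# Optimal Accuracy-Delay Tradeoffs in Hierarchical Inference at Every Horizon

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study hierarchical inference, in which clients offload low-confidence tasks to a server under a shared budget, and a task's cost and correctness are revealed only if it is offloaded. With a virtual queue of order $D$, the guarantee stated for Lyapunov-EXP4 after $N$ tasks is an optimality gap of order $1/D+1/\sqrt N$, plus a discretization error. We give a policy that knows neither the task distribution nor the horizon and keeps the queue at most $D$ on every sample path. Its gap is $O(1/D)$ for every distribution and every $N$, with no learning or discretization term. For every distribution and almost every binding budget, its gap is at most $(\Gamma+o(1))/D^2$ for all $N$ simultaneously, where $\Gamma$ is explicit. When $\Gamma>0$, no policy attains a smaller constant, even if it knows the distribution. For systems with several client groups, we determine the optimal long-run error up to $o(1/D^2)$.**

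***Index Terms*—Lyapunov optimization, online learning, hierarchical inference, censored feedback**

## I. Introduction

Small classifiers can run on phones and sensors, but they make more mistakes than the large models kept on servers. Hierarchical inference uses both: a device classifies each task itself and consults the server when its confidence is low. If many devices share one link, each corrected mistake adds to the congestion that all of them see.

Beytur, Aydin, de Veciana and Vikalo [1] posed this as an online learning problem with a utilization constraint and proposed Lyapunov-EXP4 (Ly-EXP4). Their Theorem 1 bounds its excess error over the best feasible threshold by

$$\frac BV+\sqrt{\frac{2\zeta\log M}{N}}+\epsilon_0,\qquad\text{with}\qquad \mathbb E[Q_n]=O\Big(\frac V{x_{\min}}\Big).\tag{1}$$

Here $V$ is a tuning parameter, $B$ and $\zeta$ are constants, and $\epsilon_0$ is the error from using only $M$ thresholds. The virtual queue $Q_n$ records accumulated overspending, and $x_{\min}$ is the smallest offloading cost. To certify a gap $\epsilon$ with (1), one needs a queue of order $1/\epsilon$ and order $1/\epsilon^2$ tasks.

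We show that the last two terms of (1) can be removed, and that at almost every binding budget the first can be squared. A queue of order $1/\sqrt\epsilon$ then suffices, and the guarantee holds from the first task onward.

### A. Related Work

Threshold learning with a price per offload, in place of a budget, is studied in [2], [3]. Offloading under a token bucket is treated in [4] as a Markov decision problem built from training data. The method of [1] was recently extended to multi-layer systems with a variance-reduced estimator [5], and [6] combines drift-plus-penalty with cost estimation for language-model inference.

The problem is also a contextual bandit with a knapsack, for which general algorithms have regret of order $\sqrt N$ up to logarithms [7], [8]. Drift-plus-penalty with outdated state information has a gap $O(1/V)$ after a transient [9]. Learning the Lagrange multiplier shortens the queues when the state is observed and the dual function has suitable local structure [10].

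Inverse-square buffer laws for known models go back to Tse [11] and to Berry and Gallager [12]; see also [13]. The closest such result is due to Qu and Varma [14]. For a birth-death queue with a known, strictly concave, four times differentiable reward, they determine the optimal mean queue length within a constant factor. Their control pushes inward with a force inversely proportional to the distance from the boundary, as ours does. Our setting has an unknown distribution, censored feedback and no smoothness or concavity assumption. We obtain a guarantee at every horizon and, under a hard queue bound, the exact constant.

We borrow three further ideas: optimism under censoring [15], the confidence radius of MOSS [16], and the fact that a squared sine minimizes Fisher information on an interval [17]. We compare with (1) as stated but use no result of [1], whose second-moment estimate (63) omits an inverse offloading probability.

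### B. Contributions

- We propose Barrier Threshold Tracking (BTT). With $D=V/x_{\min}$, it keeps $Q_n\le D$ surely and replaces all of (1) by $C/V$, for an absolute constant $C$ and every $N$.
- For every distribution and almost every binding budget, the same policy has gap at most $(\Gamma+o(1))/D^2$, uniformly in $N$.
- We prove matching lower bounds. The constant $\Gamma$ is optimal, and the order $1/D$ cannot be improved at some exceptional budgets.
- For several client groups, we obtain the corresponding long-run result against the best of all offloading rules, including all multiple-threshold rules.

## II. System Model for the Hierarchical Inference

Task $n$ has a confidence score $Z_n$, an offloading cost $X_n\in[x_{\min},1]$ with $x_{\min}>0$, and an indicator $Y_n$ that its local prediction is wrong. The triples $(Z_n,X_n,Y_n)$ are i.i.d. with an arbitrary unknown law. This covers the model of [1], since merging the clients' Poisson streams gives an i.i.d. sequence. The server is always correct. The budget per task is $\rho\in(0,1)$, written $\gamma/\lambda$ in [1].

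**Definition 1 (Feasible Policy).** *A causal policy chooses the offloading indicator $I_n$ from $Z_n$, its past observations and independent randomness. It observes $(X_n,Y_n)$ only if $I_n=1$. Its virtual queue is*

$$Q_1=0,\qquad Q_{n+1}=(Q_n+I_nX_n-\rho)^+.\tag{2}$$

*The policy is $D$-feasible if $Q_n\le D$ almost surely for all $n$.*

Equivalently, any $k$ consecutive tasks cost at most $k\rho+D$. This implies the long-run constraint of [1]. On a link that serves $\rho$ units of work per arrival, $D$ bounds the backlog, and we use it as the measure of delay.

We break ties between scores with independent uniform variables, so $Z$ may be taken atomless. This can only strengthen the threshold benchmark. BTT uses only the order of the scores. In the analysis we may therefore replace $Z$ by $c(Z)$, where $c(z)=\mathbb E[X\mathbb I\{Z\le z\}]$. On this *cost scale*, $Z\in[0,m]$ with $m=\mathbb E X$, and

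$$\mathbb E[X\mathbb I\{Z\in S\}]=|S|,\qquad \mathbb E[Y\mathbb I\{Z\in S\}]=\int_S f\tag{3}$$

for Borel $S\subseteq[0,m]$. Here $f(z)=\mathbb E[Y|Z=z]/\mathbb E[X|Z=z]\in[0,1/x_{\min}]$. A threshold $\theta\le m$ thus spends $\theta$ per task and corrects $F(\theta)=\int_0^\theta f$ errors per task. We put $F(\theta)=F(m)$ for $\theta>m$.

### A. Problem Formulation

The best threshold rule within budget is $I^*=\mathbb I\{Z\le\rho\}$, with error $A^*=F(m)-F(\rho)$. This benchmark is not required to obey any queue bound. The error and the gap of a policy are

$$A_N=\frac1N\sum_{n=1}^N\mathbb E[Y_n(1-I_n)],\qquad G_N=A_N-A^*.\tag{4}$$

We seek a $D$-feasible policy that minimizes $\sup_N G_N$.

**Definition 2 (Types of Budget).** *Let $g(v)=\operatorname{ess\,inf}_{(0,v)}f$, a nonincreasing function. A budget $\rho\in(0,m)$ is*

- *binding if $A^*>0$;*
- *efficient if $f\le g(\rho)$ almost everywhere on $(\rho,m)$, and inefficient otherwise;*
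- *regular if it is efficient, it is a Lebesgue density point of the set of efficient budgets, and $g$ is differentiable at $\rho$.*

*At a regular budget, set $\nu=g(\rho)$, $\kappa=-g'(\rho)$ and*

$$\Gamma=\frac{\pi^2}{2}\kappa\sigma^4,\qquad\text{where}\quad\sigma^2=\mathbb E[(I^*X-\rho)^2].\tag{5}$$

Efficiency means that the threshold selects the tasks with the most errors per unit cost. If $f$ is nonincreasing, every budget is efficient and $\kappa=-f'(\rho)$ almost everywhere.

Throughout, $C$ denotes an absolute constant that may change between occurrences, $x^-=\max(-x,0)$, and logarithms are natural.

## III. Threshold Offloading Policy using Barrier Threshold Tracking (BTT)

### A. Virtual Queue and the Cost of Drift

To keep its queue bounded, a policy must sometimes spend at a rate other than $\rho$. The first lemma gives the price of doing so.

**Lemma 1.** *Almost every efficient budget is regular. At a regular budget,*

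$$F(\rho+u)=F(\rho)+\nu u-\tfrac\kappa2u^2+o(u^2)\qquad(u\to0).\tag{6}$$

*Further, let $I$ be an indicator with $\mathbb E[IY]=\mathbb E[IXf(Z)]$, as holds for any randomized decision based on $Z$. Put*

$$u=\mathbb E[IX]-\rho,\qquad w=\mathbb E[X|I-I^*|],\qquad r=F(\rho)+\nu u-\mathbb E[IY].$$

*Then $r\ge0$. If $0<\kappa'<\kappa$, then for all sufficiently small $w_0>0$ and all such $I$,*

$$r\ge\kappa'u^2/2\ \text{ if }w\le w_0,\qquad r\ge\kappa'w_0^2/8\ \text{ if }w>w_0.\tag{7}$$

The proof is in Appendix A. Since $(IX-\rho)^2=\rho^2+IX(X-2\rho)$, we also have, at any budget $\rho<m$,

$$\big|\mathbb E[(IX-\rho)^2]-\sigma^2\big|\le2w.\tag{8}$$

The following picture motivates the policy and is not used in the proofs. By (6), a fluctuating drift $u$ of mean zero costs about $\kappa\mathbb E[u^2]/2$. For a diffusion with variance $\sigma^2$, $\mathbb E[u^2]$ is $\sigma^4/4$ times the Fisher information of the stationary density. On $[0,D]$ that information is at least $4\pi^2/D^2$, with equality for a cotangent drift.

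Accordingly, for $D\ge16$ we set

$$\begin{gathered}\ell=\lceil\log D\rceil,\quad n_0=\lfloor D/\ell\rfloor,\quad \tau=n_0^{-1/4},\quad d=D-n_0,\quad s=\ell^6,\\ T=\lceil D^2\ell^4\rceil,\qquad a=\frac{\pi}{d+2s},\qquad \varphi(q)=a\cot\big(a(q+s)\big).\end{gathered}\tag{9}$$

The function $\varphi$ is decreasing and vanishes at $d/2$. It satisfies $|\varphi|\le1/s$ on $[0,d]$ and $|\varphi|\le a$ on $[d/4,3d/4]$.

### B. BTT: Tracking a Spending Rate from Censored Feedback

A *tracker* with target $v$ and parameter $H\ge3$ learns a threshold that spends $v$ per call. If $v\le0$, it never offloads. Otherwise it works in epochs $j=0,1,\dots$ of $2^j$ calls each, offloading when $Z\le\vartheta_j$, with $\vartheta_0=\infty$. Let

$$\delta_j=\sqrt{2^{-j}\max\{\log(H/2^j),0\}}.$$

The next threshold $\vartheta_{j+1}$ is the smallest score $z$ offloaded in epoch $j$ such that the tasks of that epoch with scores at most $z$ have total cost at least $2^j(v+\delta_j)$. If there is no such score, $\vartheta_{j+1}=\vartheta_j$. This update uses only observed costs.

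On the cost scale, we read "always offload" as threshold $m$ and "never offload" as threshold $0$. Let $\bar v$ be the projection of $v$ onto $[0,m]$, and let $e^{(i)}$ be the threshold used at call $i$ minus $\bar v$.

**Lemma 2.** *For every law, every target and every $n\ge1$,*

$$\begin{gathered}\mathbb E\sum_{i\le n}(e^{(i)})^-\le\frac{Cn}{\sqrt H},\qquad \Big\|\sum_{i\le n}(e^{(i)})^+\Big\|_4\le C\sqrt{n\log(3+H/n)},\\ \mathbb E\sum_{i\le n}(e^{(i)})^2\le C\Big(\log^2H+\frac nH\Big).\end{gathered}\tag{10}$$

The proof is in Appendix B. BTT keeps a separate tracker for each pair $(v,H)$ that it uses, and the queue determines which one is called.

---

**Algorithm 1** Barrier Threshold Tracking (BTT)

**Input:** $\rho$ and $D$. If $D<16$, never offload.

**Warm-up.**

1. Offload the first $n_0$ tasks. Let $\hat c(S)$ and $\hat y(S)$ be the sample means of $X\mathbb I\{Z\in S\}$ and $Y\mathbb I\{Z\in S\}$. Write $L_z=(-\infty,z]$.
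2. Let $\hat\theta$ be the smallest sampled score with $\hat c(L_{\hat\theta})\ge\rho$, or $\infty$ if there is none. Let $\hat\sigma^2$ be the sample mean of $(X\mathbb I\{Z\le\hat\theta\}-\rho)^2$.
3. Look for a sampled score $z$ and a union $S$ of at most three closed intervals with sampled endpoints such that
$$\hat c(S)\le\rho-\tau,\qquad \hat c(L_z)\ge\rho+\tau,\qquad \hat y(S)\ge\hat y(L_z)+3\tau.$$
If they exist, *reorder* all future scores so that those in $S$ precede the others.

**Control loop.** Set $q_1=0$. For the remaining tasks, indexed by $t=1,2,\dots$:

4. If $t\le T$, set $H=D^2$ and $\xi_t=(\mathbb I\{q_t<d/4\}-\mathbb I\{q_t>3d/4\})/s$.
5. If $t>T$, set $H=D^4$ and let $\xi_t$ be $\hat\sigma^2\varphi(q_t)$ rounded toward zero to the grid $\{0\}\cup\{\pm D^{-2}(1+1/\ell)^k:k=0,1,\dots\}$.
6. If $q_t>d-1$, *block* the task, that is, keep it local. Otherwise pass it to the tracker $(\rho+\xi_t,H)$.
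7. Set $q_{t+1}=(q_t+I_tX_t-\rho)^+$.

---

Let $\theta_t$ be the threshold in round $t$ of the loop, on the cost scale of the score in use, and let $u_t=\theta_t-\min(\rho,m)$. Let $e_t$ be the error of the tracker called. Let $b_t$ indicate a blocked round, in which we set $\theta_t=e_t=0$. Finally, $\iota_t=(q_t+I_tX_t-\rho)^-$ is the budget lost when the queue empties.

**Proposition 1 (Control Loop Analysis).** *Run the loop with any fixed $\hat\sigma^2\in[0,1]$. For every law, budget and $n$,*

$$\mathbb E\sum_{t\le n}u_t^-\le Cn/D.\tag{11}$$

*Suppose also that $\rho<m$ and $|\hat\sigma^2-\sigma^2|\le1/\ell$. For each $\varepsilon>0$ there is $D_1$, depending only on $(\varepsilon,\rho,m)$, such that for $D\ge D_1$ and all $n$,*

$$\mathbb E\sum_{t\le n}\xi_t^2\le(\pi^2\sigma^4+\varepsilon)\frac n{D^2}+\frac{CD}{\ell^2},\tag{12}$$

$$\mathbb E\sum_{t\le n}(e_t^2+b_t+\iota_t)\le\frac{\varepsilon n}{D^2}+\frac{CD}{\ell^2}.\tag{13}$$

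The proof is in Appendix C. The warm-up makes no errors, so it gains $n_0A^*\approx A^*D/\ell$ on the benchmark. This gain exceeds the transient terms in (12) and (13), which leads to the main result.

**Theorem 1 (Optimality of BTT).** *BTT is $D$-feasible. For every task law the following hold.*

*(a) For every budget, every $D>0$ and every $N\ge1$,*

$$G_N\le\frac{C}{x_{\min}D}.$$

*(b) At every regular binding budget, as $D\to\infty$,*

$$\sup_{N\ge1}G_N\le\frac{\Gamma+o(1)}{D^2}.$$

*(c) At every inefficient budget, $\sup_{N\ge1}G_N\le0$ for all sufficiently large $D$.*

*In particular, $\sup_NG_N=O(D^{-2})$ at almost every binding budget.*

The proof is in Appendix D. The $o(1)$ term in (b) and the required size of $D$ in (c) depend on the law and the budget.

Part (a) is consistent with $\sqrt N$ lower bounds for knapsack bandits because BTT, like Ly-EXP4, may overspend by as much as its queue. The improvement in (b) also concerns long horizons: a term $N^{-1/2}$ would dominate $D^{-2}$ until $N$ reaches $D^4$.

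**Theorem 2 (Converse).** *The following bounds hold for all causal policies, including those that know the law, and for all $N$. The $o(1)$ terms are as $D\to\infty$ and depend on neither the policy nor $N$.*

*(a) At a regular budget, every $D$-feasible policy has*

$$G_N\ge\frac{\Gamma-o(1)}{D^2}-\frac{\nu D}N.$$

*If only $\sup_n\mathbb E[Q_n]\le D$ is required, the same holds with $\Gamma/(4\pi^2)$ in place of $\Gamma$.*

*(b) For each $\rho$ there is a law with $X\equiv1$, for which $\rho$ is binding, such that every $D$-feasible policy with $D\ge1$ has*

$$G_N\ge\frac{\rho(1-\rho)}{4(D+2)}-\frac DN.$$

The proof is in Appendix E. Together, the theorems show that at every regular binding budget

$$\lim_{D\to\infty}D^2\inf_{D\text{-feasible}}\ \sup_{N\ge1}G_N=\frac{\pi^2}2\kappa\sigma^4,$$

and that BTT attains this limit without knowing the law.

### C. Extension to Multiple Thresholds

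Suppose each task also reveals its client group $K$, from a finite set, and that the original confidence $Z$ has bounded support. Define

$$\psi(K,Z)=\mathbb E[Y|K,Z]/\mathbb E[X|K,Z].$$

Let $F^\circ$, $A^\circ$ and $\Gamma^\circ$ be the quantities $F$, $A^*$ and $\Gamma$ for the score $-\psi$. By the Neyman-Pearson lemma, $A^\circ$ is the least error of any rule based on $(K,Z)$ with mean cost at most $\rho$. It is therefore no larger than the error of the best multiple-threshold rule. Every budget in $(0,m)$ is efficient for this score, so almost every one is regular.

**Corollary 1.** *There is a $D$-feasible policy, not depending on the law, such that for every law and almost every $\rho\in(0,m)$,*

$$\limsup_{N\to\infty}A_N\le A^\circ+\frac{\Gamma^\circ+o(1)}{D^2}.$$

*At these budgets, every $D$-feasible policy that observes $(K,Z)$ has $\liminf_NA_N\ge A^\circ+(\Gamma^\circ-o(1))/D^2$.*

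The proof is in Appendix F. Unlike Theorem 1, this result concerns only the long run.

## IV. Examples of the Delay-Accuracy Tradeoff

Let $Z$ be uniform on $[0,1]$, $X\equiv1$ and $\mathbb P(Y=1|Z)=1-Z$. Every budget is regular and binding, with $\kappa=1$ and $\sigma^2=\rho(1-\rho)$. At $\rho=0.1$, the optimal gap is asymptotic to approximately $0.040/D^2$. The first term of (1) alone is $0.505/V$.

In the synthetic model of [1], $f$ is piecewise constant. Apart from the breakpoints, every binding budget is either inefficient or regular with $\kappa=0$, so BTT has gap at most $o(D^{-2})$ at all horizons. When $\kappa=0$, our results do not identify the exact order, which can be much smaller [10], [14].

## V. Conclusion

For single-threshold hierarchical inference, the optimality gap needs neither a learning term nor a discretization term. Its worst-case order is $1/D$. At almost every binding budget it is at most of order $1/D^2$, and at regular binding budgets BTT attains the best constant available to a policy that knows the law. The parameters in (9) were chosen for the analysis and have not been tuned for small queues. The exact constant under a mean-queue constraint, and the best finite-horizon rate with several groups, are not determined here.

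## Appendix

### A. Proof of Lemma 1

The set of efficient budgets is Borel, since it is defined by comparing two monotone functions. Lebesgue's density theorem and the almost-everywhere differentiability of $g$ give the first claim.

At each Lebesgue point $v$ of $f$,

$$g(v')\le f(v)\le g(b)\qquad\text{whenever }b<v<v'\text{ and }b\text{ is efficient}.\tag{14}$$

Let $\rho$ be regular and let $v\to\rho$. By the density property, we can choose both $b$ and $v'$ within $o(|v-\rho|)$ of $v$. Thus $f(v)=\nu-\kappa(v-\rho)+o(|v-\rho|)$ along Lebesgue points, and integration gives (6).

Almost everywhere, $f\ge\nu$ to the left of $\rho$ and $f\le\nu$ to the right. Hence

$$r=\mathbb E[X(I-I^*)(\nu-f(Z))]=\mathbb E\big[X\,|I-I^*|\,|\nu-f(Z)|\big]\ge0.$$

Let $0<\kappa'<\kappa$. In a neighborhood of $\rho$ we have $|f(v)-\nu|\ge\kappa'|v-\rho|$ almost everywhere. Outside it, (14) with a fixed $b$ or $v'$ inside the neighborhood keeps $f$ bounded away from $\nu$. So for some $v_0>0$,

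$$|f(v)-\nu|\ge\kappa'\min(|v-\rho|,v_0)\quad\text{almost everywhere}.$$

By (3), the measure $\mathbb E[X|I-I^*|;Z\in dv]$ has density at most one. Let $\bar w$ be the larger of its masses on the two sides of $\rho$. Then $\max(|u|,w/2)\le\bar w\le w$, and

$$r\ge\kappa'\int_0^{\bar w}\min(x,v_0)\,dx\ge\tfrac{\kappa'}2\min(\bar w,v_0)^2.$$

This gives (7) for every $w_0\le v_0$. □

### B. Proof of Lemma 2

If $v\le0$, all errors vanish, so assume $v>0$. Let $\tilde\vartheta_j$ be the threshold the update would choose if all tasks of epoch $j$ were observed, with value $m$ if no score qualifies. Then $\vartheta_{j+1}=\min(\vartheta_j,\tilde\vartheta_j)$.

For $0\le z<m$, we have $\tilde\vartheta_j\le z$ exactly when the epoch average of $X\mathbb I\{Z\le z\}$ is at least $v+\delta_j$. This average has mean $z$. For $x>0$, Hoeffding's inequality gives

$$\mathbb P(\tilde\vartheta_j\le\bar v-x)\le\exp\big(-2^{j+1}(x+\delta_j)^2\big)\le\min(1,4^j/H^2)\exp(-2^{j+1}x^2),$$

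$$\mathbb P(\tilde\vartheta_j>\bar v+\delta_j+x)\le\exp(-2^{j+1}x^2).$$

The second event is empty unless $\bar v=v$. Integrating the first bound,

$$\mathbb E\sup_i\big((e^{(i)})^-\big)^2\le\sum_{j\ge0}\min(1,4^j/H^2)\,2^{-j-1}\le2/H.$$

Call $i$ belongs to epoch $\lfloor\log_2i\rfloor$, so the second bound gives

$$\|(e^{(i)})^+\|_4\le C\sqrt{\log(3+H/i)/i}.$$

This is trivial for $i=1$. Summing these estimates proves (10). For the fourth-moment bound, use $\log(3+H/i)\le\log(3+H/n)+\log(n/i)$. For the sum of squares, treat $i\le H$ and $i>H$ separately. □

### C. Proof of Proposition 1

Write $\Delta_t=I_tX_t-\rho\in[-1,1]$, and let $\mathbb E_t$ denote expectation given the rounds before $t$. Then $\mathbb E_t\Delta_t\le u_t$, with equality if $\rho\le m$. Blocking ensures $q_t\le d$, and $D\ge16$ gives $d\ge D/2\ge8$.

*Tracking errors.* The tracker is selected before the task is seen. The process therefore has the same law if each tracker draws tasks from its own i.i.d. sequence. In $n$ rounds each tracker is called at most $n$ times, so Lemma 2 bounds its contribution. There are three trackers with $H=D^2$, used for at most $T$ rounds, and at most $C\ell^2$ with $H=D^4$. Thus

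$$\mathbb E\sum_{t\le n}e_t^2\le C(\ell^4+n/D^3).\tag{15}$$

Moreover,

$$\mathbb E\sum_{t\le n}e_t^-\le\frac{Cn}D\ \text{ for all }n,\qquad \mathbb E\sum_{t\le n}e_t^+\le\frac{Cn}D\ \text{ for }n\ge D^2.\tag{16}$$

For $n\le T$, this follows from Lemma 2. For $n>T$, it follows from (15) and the Cauchy-Schwarz inequality, because $\ell^4\le n/D^2$.

*Proof of (11).* In an unblocked round, $u_t-e_t$ lies between $0$ and $\xi_t$, since projection onto $[0,m]$ is monotone and 1-Lipschitz. This has two consequences.

- If $\xi_t\le0$, then $u_t^+\le e_t^+$. This covers all rounds with $q_t\ge d/2$, including blocked ones.
- If $q_t\le3d/4$, the round is unblocked and $\xi_t\ge-a$, so $u_t^-\le a+e_t^-$.

Let $\Psi(q)=((q-d/2)^+)^2/d$. Then

$$\mathbb E_t\Psi(q_{t+1})\le\Psi(q_t)+\Psi'(q_t)u_t+1/d.$$

On $[0,d]$ we have $0\le\Psi'\le1$, and $\Psi'\ge1/2$ above $3d/4$. Summing this inequality and using the two consequences and (16),

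$$\mathbb E\sum_{t\le n}u_t^-\le\frac{Cn}D+2\,\mathbb E\sum_{t\le n}\mathbb I\{q_t>d/2\}e_t^+.\tag{17}$$

For $n\ge D^2$, (16) completes the proof. For $n<D^2$, set

$$U=\sum_{t\le n}e_t^++2\max_{k\le n}\Big|\sum_{t\le k}(\Delta_t-\mathbb E_t\Delta_t)\Big|.$$

Lemma 2 and the Doob and Azuma inequalities give $\|U\|_4\le C\sqrt{n\log(3+D^2/n)}$.

Suppose $q_t>d/2$ for some $t\le n$. After the last earlier round with queue below $d/4$, and until round $t$, there is no reflection at zero and $\xi\le0$. The queue rises by at least $d/4-1\ge d/8$ during those rounds, so $U\ge d/8$. The last expectation in (17) is therefore at most

$$\mathbb E[U\mathbb I\{U\ge d/8\}]\le\frac{64\,\mathbb EU^3}{d^2}\le\frac{Cn}D\Big(\frac n{D^2}\Big)^{1/2}\log^{3/2}\Big(3+\frac{D^2}n\Big)\le\frac{Cn}D.$$

*Proof of (12) and (13).* Fix $\beta\in(0,1/4]$. Below, "large $D$" depends only on $(\beta,\rho,m)$; note that $\sigma^2\ge\rho^2\mathbb P(Z>\rho)\ge\rho^2(m-\rho)$. For large $D$, all targets lie in $(0,m)$, so $u_t=\xi_t+e_t$ in unblocked rounds.

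Let $\omega=a^2+\varphi^2=-\varphi'$, which is at most one on $[0,d]$. We use the Lyapunov function

$$h(q)=\sin^{-\beta}(a(q+s))=(1+\varphi(q)^2/a^2)^{\beta/2}.$$

Its derivatives are $h'=-\beta h\varphi$ and $h''=\beta h\,(a^2+(1+\beta)\varphi^2)$. Also $h\le D^\beta$ on $[0,d]$, and $|(\log h'')'|\le3|\varphi|\le C/s$ on $[-1,d+1]$.

Consider an unblocked round, and evaluate all functions at $q_t$. By (8), $\mathbb E_t\Delta_t^2\le\sigma^2+2/s+2|e_t|$. Taylor's theorem and $|e_t|\sqrt\omega\le\omega/\ell+\ell e_t^2$ give

$$\frac{\mathbb E_th(q_t+\Delta_t)-h}{\beta h}\le-\varphi\xi_t+\frac{\sigma^2}2\big(a^2+(1+\beta)\varphi^2\big)+\frac{C\omega}\ell+C\ell e_t^2.\tag{18}$$

Let $\chi_t=\mathbb I\{t\le T,\ \xi_t=0\}$. We claim that

$$\varphi\xi_t\ge\sigma^2\varphi^2-C\omega/\ell-a^2\chi_t.$$

If $\chi_t=1$, this follows from $|\varphi|\le a$. In the other rounds with $t\le T$, we have $\varphi\xi_t=|\varphi|/s\ge\varphi^2$. For $t>T$, rounding gives $|\xi_t|\ge(\sigma^2-2/\ell)|\varphi|-D^{-2}$, and $D^{-2}\le a/\ell$ for large $D$. This proves the claim.

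For large $D$, the right side of (18) is consequently at most

$$\tfrac{\sigma^2}2p(q_t)+C\ell e_t^2+a^2\chi_t,\qquad\text{where}\quad p=(1+\beta)a^2-(1-2\beta)\varphi^2.$$

As functions of $\varphi^2$, $h$ increases and $p$ decreases. Hence $hp\le h_0p$, where $h_0\in[1,2]$ is the value of $h$ at the zero of $p$. Also $h\le2$ when $\chi_t=1$.

Next consider the boundaries. On $[0,2]\cup[d-2,d]$, $|h'|$ is at least a constant times $\beta(D/s)^\beta/s$. So $\rho|h'|\ge2\beta D^{\beta/2}$ there for large $D$. By convexity, reflection at zero lowers $h$ by at least $\beta D^{\beta/2}\iota_t$, and a blocked round lowers it by at least $2\beta D^{\beta/2}$. Since $h_0\sigma^2p/2\ge-1$, every round satisfies

$$\frac{\mathbb E_th(q_{t+1})-h(q_t)}\beta\le\frac{h_0\sigma^2}2p(q_t)-D^{\beta/2}\mathbb E_t[b_t+\iota_t]+C\ell D^\beta e_t^2+2a^2\chi_t.$$

Sum over $t\le n$, using (15), $h(0)\le D^\beta$ and $a^2T\le C\ell^4$. For large $D$,

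$$\frac{h_0\sigma^2}2(1-2\beta)\,\mathbb E\sum_{t\le n}\varphi(q_t)^2+D^{\beta/2}\,\mathbb E\sum_{t\le n}(b_t+\iota_t)\le\frac{h_0\sigma^2}2(1+\beta)a^2n+\sqrt D+\frac n{D^{5/2}}.\tag{19}$$

Since $aD\to\pi$, inequalities (15) and (19) prove (13). For $t>T$ we have $|\xi_t|\le(\sigma^2+1/\ell)|\varphi(q_t)|$. Choosing $\beta$ small in terms of $\varepsilon$, (19) bounds the contribution of these rounds as required in (12).

For $t\le T$, use $\Lambda(q)=(q-d/2)^2/d$. Its drift is at most $-|\xi_t|/2+|e_t|+1/d$. This includes blocked rounds, where $u_t=-\rho\le\xi_t$. By (16),

$$\mathbb E\sum_{t\le T}\xi_t^2=\frac1s\,\mathbb E\sum_{t\le T}|\xi_t|\le\frac{C(D+T/D)}s\le\frac{CD}{\ell^2}.\qquad\square$$

### D. Proof of Theorem 1

For $D<16$, feasibility and (a) are trivial. Otherwise $Q_n\le n_0$ during the warm-up, and induction gives $Q_{n_0+t}\le n_0+q_t\le D$.

Let $\mathcal E$ be the event that, for each $W\in\{X,X^2,Y\}$ and every $z$, the warm-up mean of $W\mathbb I\{Z\le z\}$ is within $\tau/6$ of its expectation. Apply Hoeffding's inequality at $\lceil12/\tau\rceil$ equally spaced quantiles of $Z$, and use monotonicity between them. Since $n_0\tau^2=\sqrt{n_0}$, this gives $\mathbb P(\mathcal E^c)\le CD^{-3}$. On $\mathcal E$, the estimation error for any union of three intervals is at most $\tau$.

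Let $\tilde F$ be the function $F$ for the score used in the loop. If BTT does not reorder, $\tilde F=F$. If it reorders and $\mathcal E$ holds, then $|S|\le\rho\le z$ and

$$\tilde F(\rho)\ge\int_Sf\ge F(z)+\tau\ge F(\rho)+\tau.\tag{20}$$

For $N\le n_0$, we have $G_N=-A^*\le0$. For $N=n_0+n$,

$$NG_N=-n_0A^*+\mathbb E\sum_{t\le n}\big[F(\rho)-\tilde F(\theta_t)\big].\tag{21}$$

*(a)* The function $\tilde F$ is nondecreasing and $1/x_{\min}$-Lipschitz. Applying (11) conditionally on the warm-up,

$$NG_N\le n\Big(\mathbb E[F(\rho)-\tilde F(\rho)]+\frac C{x_{\min}D}\Big).\tag{22}$$

By (20), the expectation is at most $\mathbb P(\mathcal E^c)$. This proves (a).

*(b)* By $r\ge0$ in Lemma 1, no set with $|S|\le\rho$ has $\int_Sf>F(\rho)$. So (20) shows that BTT does not reorder on $\mathcal E$.

On $\mathcal E$ and for large $D$, we have $\hat c(L_{\hat\theta})\in[\rho,\rho+1/n_0]$, so $|\hat\theta-\rho|\le C\tau$. With (8), this gives $|\hat\sigma^2-\sigma^2|\le C\tau\le1/\ell$. Hence (12) and (13) apply after every warm-up in $\mathcal E$.

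Fix $\varepsilon\in(0,1)$. There is a constant $C_\varepsilon$, depending also on the law and budget, such that for large $D$

$$F(\rho)-F(\theta_t)+\nu u_t\le(\kappa/2+\varepsilon)\xi_t^2+C_\varepsilon(e_t^2+b_t).\tag{23}$$

If the round is unblocked and $|e_t|$ is below a small fixed constant, this follows from (6), $|\xi_t|\le1/s$ and Young's inequality. In all other cases it holds because the left side is at most $1+\nu$.

Since $q_{t+1}=q_t+\Delta_t+\iota_t$, we have $-\mathbb E\sum u_t\le\mathbb E\sum\iota_t$. Sum (23) and apply Proposition 1 with $\varepsilon/(1+\nu+C_\varepsilon)$ in place of $\varepsilon$. After any warm-up in $\mathcal E$, this yields

$$\mathbb E\sum_{t\le n}[F(\rho)-F(\theta_t)]\le\big(\Gamma+C(1+\kappa)\varepsilon\big)\frac n{D^2}+C'_\varepsilon\frac D{\ell^2},\tag{24}$$

where $C'_\varepsilon$ depends on neither $n$ nor $D$.

The event $\mathcal E^c$ contributes at most $Cn/D^3$ to (21). Since $A^*>0$, we have $n_0A^*\ge C'_\varepsilon D/\ell^2$ for large $D$. Therefore $\sup_NG_N\le(\Gamma+C(1+\kappa)\varepsilon+C/D)/D^2$ for large $D$. As $\varepsilon$ is arbitrary, (b) follows.

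*(c)* At an inefficient budget there are Lebesgue points $v_1<\rho<v_2$ with $f(v_1)<f(v_2)$. Remove a short interval around $v_1$ from $[0,\rho]$, and add a slightly shorter one around $v_2$. This gives a union $S_0$ of three intervals and a point $z_0\in(\rho,m)$ with $|S_0|<\rho$ and $\int_{S_0}f>F(z_0)$.

These margins do not depend on $D$. So on $\mathcal E$ and for large $D$, the pair $(S_0,z_0)$ satisfies the inequalities of step 3. Shrinking the intervals to sampled endpoints changes no sample mean, so BTT reorders. By (20), the bracket in (22) is at most

$$-\tau\,\mathbb P(\mathcal E)+\mathbb P(\mathcal E^c)+C/(x_{\min}D).$$

This is negative for large $D$, because $\tau\ge D^{-1/4}$.

Every binding budget is efficient or inefficient, so the final assertion follows from Lemma 1. □

### E. Proof of Theorem 2

*(a)* Condition on everything before task $n$, and let $u_n,w_n,r_n$ be the quantities of Lemma 1 for $I_n$. Put $\Delta_n=I_nX_n-\rho$ and $\iota_n=(Q_n+\Delta_n)^-$. Since $\mathbb E\sum u_n=\mathbb EQ_{N+1}-\mathbb E\sum\iota_n$,

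$$NG_N=\mathbb E\sum_{n\le N}(r_n-\nu u_n)\ge\mathbb E\sum_{n\le N}(r_n+\nu\iota_n)-\nu D.\tag{25}$$

This settles the case $\kappa=0$. If $\kappa>0$, then $\nu>0$ because $g\ge0$. Fix $0<\kappa'<\kappa$ and $0<\varsigma<\sigma^2$. Choose $w_0$ as in (7), with $\sigma^2-2w_0>\varsigma$.

In this proof let $s=\sqrt D$. Under the hard constraint and the mean constraint, respectively, take

$$\Phi(q)=-\log\sin\frac{\pi(q+s)}{D+2s}\qquad\text{and}\qquad\Phi(q)=-\tfrac12\log(q+s).$$

In both cases $\Phi(Q_n)\le\Phi(0)$. For large $D$, within distance one of the possible queue values,

$$|\Phi'|\le2/s,\qquad0<\Phi''\le C/s^2,\qquad|(\log\Phi'')'|\le C/s.$$

Let $J_n=\mathbb E_n\Phi(Q_n+\Delta_n)-\Phi(Q_n)$. If $w_n\le w_0$ and $D$ is large, (8) and Taylor's theorem give

$$J_n\ge\Phi'u_n+\frac\varsigma2\Phi''\ge\frac\varsigma2(\Phi''-\Phi'^2)-\frac{u_n^2}{2\varsigma},$$

with derivatives evaluated at $Q_n$. By (7),

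$$r_n+\kappa'\varsigma J_n\ge\frac{\kappa'\varsigma^2}2(\Phi''-\Phi'^2)(Q_n).\tag{26}$$

If $w_n>w_0$, then $r_n\ge\kappa'w_0^2/8$ and $J_n\ge-2/s$, so (26) again holds for large $D$.

Telescoping gives $\mathbb E\sum J_n\le(2/s)\mathbb E\sum\iota_n$. Once $2\kappa'\varsigma/s\le\nu$, (25) and (26) imply

$$G_N\ge\frac{\kappa'\varsigma^2}{2N}\sum_{n\le N}\mathbb E[(\Phi''-\Phi'^2)(Q_n)]-\frac{\nu D}N.$$

For the first choice, $\Phi''-\Phi'^2=\pi^2/(D+2s)^2$. For the second it equals $1/(4(q+s)^2)$, whose expectation is at least $1/(4(D+s)^2)$ by Jensen's inequality. Letting $\kappa'\uparrow\kappa$ and $\varsigma\uparrow\sigma^2$ proves both claims.

*(b)* Take $X\equiv1$ and $Z$ uniform on $[0,1]$, with $f=1$ on $[0,\rho]$ and $f=1/2$ elsewhere. Let $R_n=I_n^*(1-I_n)$. We have $\mathbb E[I_nY_n]=\mathbb E[I_n+I_n^*-R_n]/2$ and $\sum_{n\le N}I_n\le\rho N+D$. Thus

$$NG_N\ge\tfrac12\mathbb E\sum_{n\le N}R_n-D/2.$$

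Let $Q_n'\le Q_n\le D$ be the queue (2) driven by $I_nI_n^*=I_n^*-R_n$. Then

$$(Q'_{n+1}+1)^2\ge(Q'_n+1+I_n^*-\rho)^2-2(D+2)R_n.$$

The variable $I_n^*-\rho$ is independent of $Q_n'$, with mean zero and variance $\rho(1-\rho)$. Summing gives

$$2(D+2)\,\mathbb E\sum_{n\le N}R_n\ge N\rho(1-\rho)-(D+1)^2.$$

Substituting this into the bound on $NG_N$ proves the claim. □

### F. Proof of Corollary 1

Fix a budget that is regular for the score $-\psi$. Any decision based on $(K,Z)$ satisfies $\mathbb E[IY]=\mathbb E[IX\psi]$, which is the hypothesis of Lemma 1 for this score. The proof of Theorem 2(a) therefore gives the lower bound without change.

For the upper bound, work in blocks $j=1,2,\dots$, each starting with an empty queue. Block $j$ has four steps.

1. Collect $2j$ samples by offloading one task in every $\lceil1/\rho\rceil$. The queue stays at most one and returns to zero.
2. From the first $j$ samples, form histogram estimates of $\mathbb E[Y|K,Z]$ and $\mathbb E[X|K,Z]$ with $\lceil\sqrt j\rceil$ equal bins per group. Let $\hat\psi_j$ be their ratio, with $0/0=0$.
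3. Compute $\hat\sigma^2$ for the score $-\hat\psi_j$ from the other $j$ samples. Run a fresh control loop with this score for $j^2$ tasks.
4. Keep $\lceil D/\rho\rceil$ tasks local, which empties the queue.

This policy is $D$-feasible. Fix a large $D$ and let $j\to\infty$.

For any distribution with bounded response, histogram regression converges in mean square when the bin width tends to zero and the sample size times the bin width tends to infinity [18, Theorem 4.2]. Since $0\le\hat\psi_j\le1/x_{\min}$ and $X\ge x_{\min}$, the quantity $\eta_j=\mathbb E[|\hat\psi_j-\psi|\mid\hat\psi_j]$ tends to zero in mean.

Let $\hat I$ and $I^\circ$ be the threshold rules of cost $v$ for $-\hat\psi_j$ and $-\psi$. The first maximizes $\mathbb E[IX\hat\psi_j]$ at that cost. Conditionally on $\hat\psi_j$, it follows that

$$F^\circ(v)-\mathbb E[\hat IY]\le\mathbb E[(I^\circ-\hat I)X(\psi-\hat\psi_j)]\le\eta_j\qquad\text{for all }v\in[0,m].\tag{27}$$

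Let $\sigma_j^2$ be the variance in (5) for the learned score, and let $\kappa,\sigma^2$ refer to the score $-\psi$. If $\kappa>0$, then (27) at $v=\rho$, together with (7) and (8), shows that $\sigma_j^2\to\sigma^2$ in probability. Whether or not $\kappa>0$, we get $\kappa\,\mathbb E[\sigma_j^4]\to\kappa\sigma^4$. As in Appendix D, $|\hat\sigma^2-\sigma_j^2|\le1/\ell$ with probability tending to one.

The constants in Proposition 1 do not depend on the score. We may therefore repeat (23) and (24) with $F^\circ$, adding $\eta_j$ per round by (27). For each $\varepsilon$ and all large $D$, the mean excess error over $A^\circ$ in step 3 has limit superior at most $(\Gamma^\circ+C(1+\kappa)\varepsilon)/D^2$ as $j\to\infty$. The other steps and the last unfinished block occupy a vanishing fraction of the tasks, which completes the proof. □
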